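\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}

\def\aa{{\mathcal A}}
\def\ff{{\mathcal F}}
\def\ss{{\mathcal S}}
\def\ffi{\varphi}
\def\eps{\varepsilon}
\def\C{{\mathbb{C}}}
\def\Q{{\mathbb{Q}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\de}{\mathrm{d}}

\newenvironment{remark}{\vskip3pt\noindent\textbf{Remark.}\ }{\vskip3pt}
\newenvironment{proof}{\vskip3pt\noindent\textit{Proof.}\ }{\hfill$\Box$\vskip3pt}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title[Pulse trains and the Pauli problem]{Pulse trains and non-uniqueness in the generalized Pauli problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This note gives a short proof of a theorem of Andreys and Jaming on the fractional Fourier transform $\ff_\alpha$:
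if $\aa$ is a finite set of angles with rational cotangents, then the moduli $|\ff_\alpha f|$, $\alpha\in\aa$,
do not determine every $f\in L^2(\R)$ up to a constant phase. In the language of quantum mechanics,
the corresponding quadratures do not separate pure states.

The counterexamples are trains of narrow pulses, spaced so that all the chirps involved equal $1$ on the underlying lattice.
Their transforms are computed by one change of variable. The same few lines give an infinite orthonormal sequence of
Schwartz functions whose transforms have pairwise disjoint supports at each angle of $\aa\cup\{0\}$.
\end{abstract}

\keywords{Fractional Fourier Transform; Phase Retrieval; Pauli problem; Talbot effect}

\maketitle

\section{Introduction}

In a phase retrieval problem, one tries to recover a function from the moduli of some of its transforms.
A classical instance is Pauli's question of whether $|f|$ and $|\widehat f|$ determine $f\in L^2(\R)$ up to a constant factor.
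They do not ({\it see e.g.} the survey \cite{Co}), and one may ask whether a few more measurements of the same kind would help.

The measurements considered here come from the Fractional Fourier Transform (FrFT). For $r\in\R$ and $f\in L^1(\R)$, let
$$
T_rf(\omega)=\int_\R f(x)e^{-i\pi rx^2-2i\pi\omega x}\,\de x
$$
be the Fourier transform of the product of $f$ with the chirp $e^{-i\pi rx^2}$.
With the convention of \cite{AJ}, the FrFT of angle $\alpha\in(0,\pi)$ is
\begin{equation}
\label{eq:frft}
\ff_\alpha f(\xi)=c_\alpha e^{-i\pi r\xi^2}\,T_rf(\xi/\sin\alpha),\qquad r=\cot\alpha,
\end{equation}
where $c_\alpha$ is a constant of modulus $(\sin\alpha)^{-1/2}$, and $\ff_0$ is the identity.
All these operators extend to unitary operators on $L^2(\R)$. The following question goes back to Jaming \cite{Ja}.

\medskip

\noindent{\bf Generalized Pauli Problem.}\\
{\sl For which sets $\aa\subset[0,\pi)$ is every $f\in L^2(\R)$ determined, up to a constant of modulus one,
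by the functions $|\ff_\alpha f|$, $\alpha\in\aa$?}

\medskip

In quantum mechanics, a pure state is a unit vector $f$ taken up to such a constant, and $|\ff_\alpha f|^2$
is the probability density of an observable $Q_\alpha$, called a quadrature. Position and momentum are $Q_0$ and $Q_{\pi/2}$.
When $\aa$ has the above property, the family $\{Q_\alpha,\alpha\in\aa\}$ is called
\emph{Informationally Complete with respect to Pure States} (ICPS).

Carmeli, Heinosaari, Schultz \& Toigo \cite{CHST} showed that three quadratures are never ICPS, and that neither are finitely many
quadratures whose angles differ by rational multiples of $\pi$. Building on a counterexample of Janssen \cite{Jan},
Andreys \& Jaming \cite{AJ} then treated angles with rational cotangents. Their proof computes the Zak transform of a chirp,
in the sense of distributions, by means of Dirichlet kernels and Gauss sums. From this they express $\ff_\alpha f$ as an integral of the
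Zak transform of $f$ along a closed line of the torus, and they conclude with a covering argument for strips around such lines.
Recently, Fang \& Hou \cite{FH} proved the more general fact that no finite family of quadratures is ICPS.
Their states are $L^2$ limits of an infinite sequence of oscillatory corrections, controlled by Fresnel asymptotics.
In contrast, Liehr, Omer, Pineau \& Taylor \cite{LOPT} showed that two observables suffice if they need not be quadratures.

Our purpose is to give a direct proof of the result of \cite{AJ}:

\medskip

\noindent{\bf Main Theorem} (Andreys \& Jaming){\bf .}\\
{\sl If $F\subset\Q$ is finite and $\aa=\{\alpha\in(0,\pi)\,:\cot\alpha\in F\}$,
then $\{Q_\alpha,\alpha\in\aa\}$ is not ICPS.}

\medskip

Many authors take the opposite sign in the chirps of \eqref{eq:frft}. This replaces $F$ by $-F$ and does not affect the statement.

From \cite{Jan,AJ} we keep the idea of looking for $f_1,f_2$ such that $\ff_\alpha f_1$ and $\ff_\alpha f_2$ have disjoint supports,
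so that $f_1+f_2$ and $f_1-f_2$ cannot be told apart. The simplification is to adapt the lattice to the angles instead of working on $\Z$.
If $L$ is twice a common denominator of the elements of $F$, then every chirp $e^{-i\pi rx^2}$, $r\in F$, equals $1$ on $L\Z$.
The transforms of a train of pulses placed along $L\Z$ can then be read off from the definition, for all the angles at once.

This invariance of a comb under a chirp is classical. It underlies the integer Talbot effect in optics,
whereas Gauss sums belong to the fractional one \cite{BK}.
The FrFT of a Dirac comb was studied by Viola \cite{Vi}, and a Talbot effect for weighted combs appears in work of
Banica \& Vega \cite{BV}. Combs of narrow pulses are also familiar as the grid states of Gottesman, Kitaev \& Preskill \cite{GKP}.
Our contribution is the observation that this invariance is enough to prove the Main Theorem.

\medskip

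Section \ref{sec:main} contains the whole proof. Section \ref{sec:more} gives a counterexample in closed form and
describes further sets of angles covered by the argument. The formula of \cite{AJ} linking the FrFT to the Zak transform
is not used, but it has its own interest and we derive it briefly in the appendix.

\section{The main theorem}
\label{sec:main}

\subsection{Pulse trains and the Fractional Fourier Transform}

\begin{proposition}[Transform of a pulse train]\label{prop:train}\ \\
Let $L>0$, $g\in L^1(\R)$ and $(a_n)\in\ell^1(\Z)$, and set
\begin{equation}
\label{eq:train}
f(x)=\sum_{n\in\Z}a_n\,g(x-nL),\qquad h(y)=\sum_{n\in\Z}a_ne^{-2i\pi ny}.
\end{equation}
If $rL^2\in2\Z$ then, for every $\omega\in\R$,
\begin{equation}
\label{eq:key}
T_rf(\omega)=\int_\R g(t)\,h(L\omega+Lrt)\,e^{-i\pi rt^2-2i\pi\omega t}\,\de t.
\end{equation}
\end{proposition}

\begin{proof}
Since $\sum|a_n|\int|g|<\infty$, sums and integrals may be exchanged. Substituting $x=t+nL$ in the $n$-th term gives
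$$
T_rf(\omega)=\int_\R g(t)\,e^{-i\pi rt^2-2i\pi\omega t}
\sum_{n\in\Z}a_n\,e^{-i\pi rL^2n^2}\,e^{-2i\pi n(L\omega+Lrt)}\,\de t,
$$
and $e^{-i\pi rL^2n^2}=1$ for every $n$.
\end{proof}

\subsection{Application to the generalized Pauli problem}

The next statement contains the Main Theorem. It also contains the more precise Corollary II.3 of \cite{AJ},
which provides any finite number of $L^2$ functions with disjointly supported transforms at the angles of $\aa$.

\begin{corollary}\label{cor:supp}\ \\
Let $F$ and $\aa$ be as in the Main Theorem. There is an orthonormal sequence $(f_k)_{k\geq1}$ of Schwartz functions such that,
for every $\alpha\in\aa\cup\{0\}$,
\begin{equation}
\label{eq:disjoint}
\supp\ff_\alpha f_k\cap\supp\ff_\alpha f_\ell=\emptyset\qquad\mbox{if }k\neq\ell.
\end{equation}
In particular, $\{Q_\alpha,\alpha\in\aa\cup\{0\}\}$ is not ICPS.
\end{corollary}

\begin{proof}
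Let $L$ be twice a positive common denominator of the elements of $F$, so that $rL^2\in2\Z$ for all $r\in F$.
Fix $0<\delta\leq1$ such that $L|r|\delta\leq1$ for all $r\in F$.
For $k\geq1$, put $\eps_k=5^{-k}$ and choose non-zero smooth functions $g_k$ and $h_k$, the second one $1$-periodic, with
$$
\supp g_k\subset[\delta\eps_k/2,\,\delta\eps_k],\qquad \supp h_k\subset[2\eps_k,3\eps_k]+\Z.
$$
Define $f_k$ by \eqref{eq:train} with $g=g_k$ and $h=h_k$. The Fourier coefficients of $h_k$ decay rapidly and are not all zero,
and the pulses $g_k(\cdot-nL)$ do not overlap. Hence $f_k$ is a non-zero Schwartz function, which we normalize in $L^2(\R)$.

The sets $\supp g_k+L\Z$ are pairwise disjoint. This gives \eqref{eq:disjoint} for $\alpha=0$, and thus orthonormality.

Now let $\alpha\in\aa$ and $r=\cot\alpha$. If $T_rf_k(\omega)\neq0$ then, by \eqref{eq:key}, there is a $t\in\supp g_k$ such that
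$L\omega+Lrt\in\supp h_k$. As $|Lrt|\leq\eps_k$, this forces $L\omega\in[\eps_k,4\eps_k]+\Z$. By \eqref{eq:frft},
$$
\supp\ff_\alpha f_k\subset\frac{\sin\alpha}{L}\bigl([\eps_k,4\eps_k]+\Z\bigr).
$$
The intervals $[\eps_k,4\eps_k]$ are pairwise disjoint and lie in $(0,1)$, so \eqref{eq:disjoint} follows.

Finally, \eqref{eq:disjoint} shows that, for $\alpha\in\aa\cup\{0\}$ and $\lambda_1,\ldots,\lambda_N\in\C$,
$$
\left|\ff_\alpha\left[\sum_{k=1}^N\lambda_kf_k\right]\right|=\sum_{k=1}^N|\lambda_k|\,|\ff_\alpha f_k|,
$$
whatever the phases of the $\lambda_k$. The two orthogonal unit vectors $(f_1\pm f_2)/\sqrt2$ are therefore distinct pure states
with the same distribution for each of these $Q_\alpha$.
\end{proof}

\begin{remark}
To compare with \cite{AJ}, note that if $g$ is supported in $[0,L)$, then $\sum_nf(t+nL)e^{-2i\pi ny}=g(t)h(y)$ for $0\leq t<L$.
So our functions, like those of \cite{Jan,AJ}, have a Zak transform with small support, but for the step $L$ instead of the step $1$.
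With this step no Gauss sum appears. Moreover, the strips in the torus are replaced by the intervals $[\eps_k,4\eps_k]$,
which are the same for all the angles.
\end{remark}

\section{An explicit pair and further angles}
\label{sec:more}

If smoothness is not required, two step functions will do.

\begin{proposition}
Let $F$, $\aa$ and $L$ be as above, and let $0<\delta\leq1$ satisfy $L|r|\delta<1/12$ for all $r\in F$.
Set $a_0=1$ and $a_n=\left(\frac{\sin(\pi n/6)}{\pi n/6}\right)^2$ for $n\neq0$. Then the non-zero orthogonal functions
$$
\ffi=\sum_{n\ \mathrm{even}}a_n\mathbf{1}_{[nL,\,nL+\delta]}
\qquad\mbox{and}\qquad
\psi=\sum_{n\ \mathrm{odd}}a_n\mathbf{1}_{[nL,\,nL+\delta]}
$$
satisfy $|\ff_\alpha\ffi|=|\ff_\alpha\psi|$ for every $\alpha\in\aa$.
\end{proposition}

\begin{proof}
The $a_n$ are the Fourier coefficients of the triangular function $h(y)=6\max\bigl(0,1-6\dist(y,\Z)\bigr)$.
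Thus $\ffi+\psi$ and $\ffi-\psi$ are the pulse trains built from $g=\mathbf{1}_{[0,\delta]}$ and from $h$ and $h(\cdot+1/2)$ respectively.
Let $r\in F$. By \eqref{eq:key}, $T_r[\ffi+\psi](\omega)=0$ when $\dist(L\omega,\Z)\geq1/4$, while
$T_r[\ffi-\psi](\omega)=0$ when $\dist(L\omega,\Z)\leq1/4$. Hence $T_r\ffi(\omega)=\pm T_r\psi(\omega)$ at every $\omega$.
\end{proof}

\begin{remark}
The proof of Corollary \ref{cor:supp} only needs a real number $L\geq1$ with $rL^2\in2\Z$ for all $r\in F$.
The corollary therefore extends to every finite set $F\subset a+b\Q$ with $a\in\R$ and $b>0$.
Indeed, $L=m/\sqrt b$ works for $F-a$ if $m$ is a suitable integer, and it remains to multiply the resulting functions by $e^{i\pi ax^2}$,
since $T_r[e^{i\pi ax^2}f]=T_{r-a}f$.
Every set with two elements is of this form, so $\{Q_0,Q_\alpha,Q_\beta\}$ is never ICPS.
Up to a rotation of the angles, this is the theorem of \cite{CHST} on three quadratures.
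The argument does not reach arbitrary finite sets of angles, for which we refer to \cite{FH}.
\end{remark}

\appendix

\section{The oblique marginals of the Zak transform}

The Zak transform $Zf(x,y)=\sum_{k\in\Z}f(x+k)e^{-2i\pi ky}$ is $1$-periodic in $y$ and, by Parseval's identity,
is an isometry from $L^2(\R)$ to $L^2([0,1]^2)$. The substitution used in Proposition \ref{prop:train} also yields its link with the FrFT.

\begin{proposition}
Let $r=p/q$ with $p,q\in\Z$, $q\geq1$, and set
$$
c_{n,p,q}=\frac1q\sum_{k=0}^{q-1}(-1)^{kp}e^{i\pi rk^2}e^{-2i\pi nk/q},\qquad \xi_n(x)=rx+\frac p2+\frac nq.
$$
Then, for $f\in L^2(\R)$ and almost every $\omega$,
\begin{equation}
\label{eq:zak}
T_rf(\omega)=\sum_{n=0}^{q-1}\overline{c_{n,p,q}}\int_0^1e^{-i\pi rx^2-2i\pi\omega x}\,Zf\bigl(x,\omega+\xi_n(x)\bigr)\,\de x.
\end{equation}
\end{proposition}

\begin{proof}
The sequence $k\mapsto(-1)^{kp}e^{i\pi rk^2}$ is $q$-periodic and the $c_{n,p,q}$ are its discrete Fourier coefficients.
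Fourier inversion followed by complex conjugation gives
$$
e^{-i\pi rk^2}=\sum_{n=0}^{q-1}\overline{c_{n,p,q}}\,e^{-2i\pi k(p/2+n/q)},\qquad k\in\Z.
$$
For a Schwartz function $f$, we obtain \eqref{eq:zak} by inserting this into
$$
T_rf(\omega)=\int_0^1e^{-i\pi rx^2-2i\pi\omega x}\sum_{k\in\Z}f(x+k)\,e^{-i\pi rk^2}e^{-2i\pi k(\omega+rx)}\,\de x.
$$
For $f\in L^2(\R)$, write $S_nf(\omega)$ for the $n$-th integral in \eqref{eq:zak}. For almost every $\eta\in[0,1)$, the numbers
$S_nf(\eta+\ell)$, $\ell\in\Z$, are the Fourier coefficients of a function of $x\in[0,1]$ with modulus $|Zf(x,\eta+\xi_n(x))|$. Therefore
$$
\|S_nf\|_{L^2(\R)}^2=\int_0^1\int_0^1\bigl|Zf\bigl(x,\eta+\xi_n(x)\bigr)\bigr|^2\,\de\eta\,\de x=\|f\|_{L^2(\R)}^2,
$$
and \eqref{eq:zak} extends to $L^2(\R)$ by density.
\end{proof}

Combined with \eqref{eq:frft}, this is Theorem II.2 of \cite{AJ}, except that the complex conjugation of $c_{n,p,q}$ is missing
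in the arXiv version. There the sum runs over those $n$ for which $0\leq\xi_n(x)\leq1$. For almost every $x$ these form a complete
set of residues modulo $q$, so the two ranges of summation give the same result.

\begin{thebibliography}{99}

\bibitem{AJ}
S. Andreys \& Ph. Jaming,
{\it Zak transform and non-uniqueness in an extension of Pauli's phase retrieval problem.}
Anal. Math. {\bf 42} (2016), 185--201. Statement numbers refer to arXiv:1501.03905.

\bibitem{BV}
V. Banica \& L. Vega,
{\it Evolution of polygonal lines by the binormal flow.}
arXiv:1807.06948 (2018), Section 3.

\bibitem{BK}
M. V. Berry \& S. Klein,
{\it Integer, fractional and fractal Talbot effects.}
J. Mod. Opt. {\bf 43} (1996), 2139--2164.

\bibitem{CHST}
C. Carmeli, T. Heinosaari, J. Schultz \& A. Toigo,
{\it Nonuniqueness of phase retrieval for three fractional Fourier transforms.}
Appl. Comput. Harmon. Anal. {\bf 39} (2015), 339--346.

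\bibitem{Co}
J. V. Corbett,
{\it The Pauli problem, state reconstruction and quantum-real numbers.}
Rep. Math. Phys. {\bf 57} (2006), 53--68.

\bibitem{FH}
X. Fang \& S. Hou,
{\it The Pauli problem for finitely many quadratures.}
arXiv:2612.01046 (2026).

\bibitem{GKP}
D. Gottesman, A. Kitaev \& J. Preskill,
{\it Encoding a qubit in an oscillator.}
Phys. Rev. A {\bf 64} (2001), 012310.

\bibitem{Ja}
Ph. Jaming,
{\it Uniqueness results in an extension of Pauli's phase retrieval problem.}
Appl. Comput. Harmon. Anal. {\bf 37} (2014), 413--441.

\bibitem{Jan}
A. J. E. M. Janssen,
{\it The Zak transform and some counterexamples in time-frequency analysis.}
IEEE Trans. Inform. Theory {\bf 38} (1992), 168--171.

\bibitem{LOPT}
L. Liehr, D. Omer, B. Pineau \& M. A. Taylor,
{\it Informational completeness for pure quantum states: minimality and stability.}
arXiv:2612.01251 (2026).

\bibitem{Vi}
J. Viola,
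{\it Dirac brushes (or, the fractional Fourier transform of Dirac combs).}
arXiv:1812.05346 (2018).

\end{thebibliography}

\end{document}
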